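# Optimal Service Rate Policies in Queues with Strategic Customers and Full Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single server Markovian FCFS queue whose identical customers observe the queue length and then join or balk. The manager collects a fee from each customer, pays a convex cost for speed, and commits to a service rate from a bounded interval for every queue length. Suppose that the fee covers the marginal cost of the top speed. We prove that the maximum profit over all such policies, and all their symmetric equilibria, is attained by a nondecreasing policy and a pure threshold equilibrium. A counterexample shows that the condition on the fee cannot be dropped. With two speeds and a fee strictly above marginal cost, a threshold policy with at most one intermediate rate is optimal, and we determine it up to a finite search. If in addition the arrival rate lies between the two speeds, we find the exact exponential rate at which the profit loss vanishes as the service reward grows, under both the best and the worst equilibrium. Under the worst equilibrium, a linear ramp of service rates can be exponentially better than every threshold policy.

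**Keywords:** strategic customers; dynamic service control; observable queue; monotone policies; equilibrium selection

## 1 Introduction

A basic principle of queueing control says that a server with a convex cost of speed should work faster when the queue is longer. With only two speeds, it should switch at a single threshold. The principle was established for systems in which arrivals are exogenous or are controlled by the manager.

When customers see the queue and decide for themselves, the service policy also determines demand. A customer's delay depends on the speed at every queue length that may occur during her stay, and hence on the decisions of those who come after her. The manager must therefore commit to a whole policy and anticipate an equilibrium, which need not be unique. The constraint that keeps customers joining concerns one tagged customer. It is not a running cost of the queue length, and the usual dynamic programming arguments do not apply to it.

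Burnetas and Dimitrakopoulos (2017) analyzed the customers' side of this game. They assumed a nondecreasing policy, characterized its threshold equilibria, and showed that there can be many. They left open the manager's problem of choosing a two-speed threshold policy, given its costs and the equilibrium response. This paper takes up that problem over all queue-length-dependent policies, without assuming monotone rates or threshold strategies.

Our main result, Theorems 1 and 2, assumes that the fee covers the marginal cost of the top speed. Any policy, paired with any joining strategy that balks at some queue length, can then be replaced by a nondecreasing policy and a pure threshold strategy. The replacement earns at least as much and does not increase the delay of the last customer to join. Consequently, the optimum over all policies and all their equilibria has this form. If the fee strictly exceeds the marginal cost, every optimum has this form on its recurrent states. Under the strict condition, Theorems 3 and 4 show that threshold policies are optimal for a server with finitely many speeds, up to one intermediate rate between consecutive speeds, and locate the threshold for two speeds.

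We then examine the two assumptions behind these results. The first is that customers play the equilibrium the manager prefers. For two speeds on either side of the arrival rate, and a fee strictly above marginal cost, Theorem 5 gives the exact large-reward decay rate of the profit loss under the best and the worst equilibrium. The second is the condition on the fee. Theorem 6 shows that a fee arbitrarily little below marginal cost can make a non-monotone policy strictly better than every nondecreasing policy at any of its threshold equilibria.

The study of observable queues with strategic customers began with Naor (1969) and is surveyed by Hassin and Haviv (2003) and Hassin (2016). For a given nondecreasing service policy, Brooms (2005) proved that a pure equilibrium exists within a class of monotone joining rules. Dimitrakopoulos and Burnetas (2016) treat a threshold policy in an unobservable queue, and Guo and Hassin (2011) treat a server that stays off until enough customers are present. Che and Tercieux (2023) optimize entry, priority and information, with the service rates as primitives.

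Monotonicity of optimal service rates with exogenous arrivals goes back to Crabill (1972); see also Stidham and Weber (1989) and George and Harrison (2001). Ata and Shneorson (2006), Adusumilli and Hasenbein (2010) and Dimitrakopoulos and Burnetas (2012) add control of arrivals, through state-dependent prices or admission decisions. Our manager has neither instrument. Exponential cost–delay tradeoffs under piecewise linear costs are familiar without strategic customers (Neely, 2007).

The main contribution is thus a counterpart of the classical monotonicity theorem for fully informed strategic customers. We know of no earlier result of this kind. The proof combines standard policy comparison identities with ironing, in the spirit of Myerson (1981), carried out by isotonic regression (Barlow et al., 1972). The new point is the choice of weights. If they are built from the mean passage times of the ironed system itself, a single averaging of the rates improves both profit and delay.

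Section 2 describes the model and Section 3 studies the delay function. Section 4 proves the main result. Section 5 treats threshold service policies, Section 6 equilibrium selection, and Section 7 fees below marginal cost. Section 8 concludes.

## 2 Model Description

Potential customers arrive as a Poisson process of rate $\lambda>0$ to a single exponential server with FCFS discipline. A *policy* is a sequence $\mu=(\mu_1,\mu_2,\dots)$ in $[\mu_l,\mu_h]$, where $0<\mu_l<\mu_h<\infty$. The server works at rate $\mu_m$ when $m$ customers are present, and we set $\mu_0=0$.

Working at rate $z$ costs $c(z)$ per unit time. The function $c$ is continuous, convex and nondecreasing on $[0,\mu_h]$, with $c(0)=0$. The marginal cost of the top speed is $\kappa=c'(\mu_h-)$, which we assume finite.

Customers know the policy and observe the number present. A customer who joins pays a fee $\theta$, receives a reward $R$, incurs a cost $C>0$ per unit time in the system, and cannot renege. We write $\tilde R=(R-\theta)/C$ and assume $\tilde R\mu_h\ge1$, since otherwise nobody ever joins.

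A *strategy* $p=(p_0,p_1,\dots)$ gives the joining probability at each queue length. Let $W(n)=W(n;\mu,p)$ be the expected sojourn time of a customer who finds $n$ others and joins. Since $W(n)\ge(n+1)/\mu_h$, we need only consider strategies for which $N=N(p)=\min\{n:p_n=0\}$ is finite. We take $p_n=0$ for all $n\ge N$.

We use the recurrent class equilibria of Burnetas and Dimitrakopoulos (2017). That is, $p\in\Omega(\mu)$ if
$$
W(n)\le\tilde R\ \ (n<N),\qquad W(n)=\tilde R\ \ (n<N,\ p_n<1),\qquad W(N)\ge\tilde R. \tag{1}
$$
Every equilibrium has $N\le\tilde R\mu_h$. A *threshold strategy* has $p_n=1$ for $n\le N-2$. If also $p_{N-1}=1$, we call it the *pure threshold* $N$.

Let $X$ be the stationary queue length. Its distribution $\pi$ on $\{0,\dots,N\}$ satisfies $\lambda p_{m-1}\pi_{m-1}=\mu_m\pi_m$. With balking probability $\beta=\sum_m\pi_m(1-p_m)$, the throughput is $\lambda(1-\beta)=\sum_m\pi_m\mu_m$. The profit rate is therefore
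$$
\Pi(\mu,p)=\sum_{m=0}^N\pi_m\,u(\mu_m),\qquad u(z)=\theta z-c(z). \tag{2}
$$
The function $u$ is concave, and it is nondecreasing when $\theta\ge\kappa$.

A *design* is a pair $(\mu,p)$ with $p\in\Omega(\mu)$. It is *optimal* if it maximizes $\Pi$ among all designs.

We call $w(\mu,p)=W(N-1)$ the *marginal delay*. For the pure threshold $N$ we write $w_N(\mu)$ and $\Pi_N(\mu)$, with $w_0=0$. Both are continuous functions of $\mu_1,\dots,\mu_N$.

## 3 Equilibrium Analysis

Let $V(k,m)$ be the expected remaining sojourn time of a customer in position $k$ when $m\ge k$ customers are present, with $V(0,m)=0$. Then $W(n)=V(n+1,n+1)$. Define
$$
\delta(k,m)=V(k,m)-V(k-1,m-1),\qquad \zeta(k,m)=1+\lambda p_m[V(k,m+1)-V(k,m)].
$$
Thus $\zeta(k,m)=1$ if $k=0$ or $m\ge N$. First-step analysis gives
$$
\mu_m\delta(k,m)=\zeta(k,m),\qquad 1\le k\le m. \tag{3}
$$
In particular $W(N)=w(\mu,p)+1/\mu_{N+1}$.

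For $1\le k\le m<N$, substitute
$$
V(k,m+1)-V(k,m)=\delta(k,m+1)-\delta(k,m)+\frac{\zeta(k-1,m-1)-1}{\lambda p_{m-1}}
$$
into (3). This yields
$$
(\mu_m+\lambda p_m)\,\delta(k,m)=1-\frac{p_m}{p_{m-1}}+\frac{p_m}{p_{m-1}}\,\zeta(k-1,m-1)+\lambda p_m\,\delta(k,m+1). \tag{4}
$$

The first lemma extends to arbitrary policies two facts that, for nondecreasing policies, are essentially due to Brooms (2005) and Burnetas and Dimitrakopoulos (2017).

**Lemma 1.** *Let $\mu$ be any policy.*

*(i) Under a threshold strategy, $\delta(k,m)>0$ for $1\le k\le m$, so $W(n)$ is increasing in $n$. If $N\ge3$, then $W(N-2)-W(N-3)\ge(1-p_{N-1})/(\mu_{N-1}+\lambda)$.*

*(ii) There is a threshold equilibrium $p$ such that $w_n(\mu)<\tilde R$ for all $n<N(p)$.*

**Proof.** (i) We have $\delta(k,m)=1/\mu_m$ for $m\ge N$, and $p_m\le p_{m-1}$ in (4). Positivity follows by induction on $k$ and, for each $k$, downward induction on $m$. The last claim is (4) at $k=m=N-1$.

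(ii) Let $N$ be the smallest $n\ge0$ with $w_n(\mu)+1/\mu_{n+1}\ge\tilde R$. If $w_N(\mu)\le\tilde R$, the pure threshold $N$ satisfies (1) by part (i). Otherwise let $p_{N-1}$ increase from 0 to 1, with $p_n=1$ for smaller $n$. Then $V(N,N)$ moves continuously from $w_{N-1}(\mu)+1/\mu_N<\tilde R$ to $w_N(\mu)>\tilde R$. Where it equals $\tilde R$, part (i) again gives (1). ∎

To compare two systems, let $V$ correspond to $(\mu,p)$, and let $V^*,\delta^*$ correspond to $(\nu,p^*)$. Let $G(k,m)$ be the expected time spent in $(k,m)$, under $(\mu,p)$, by a customer who starts in $(k_0,m_0)$. Dynkin's formula and equation (3) for $V^*$ give
$$
V(k_0,m_0)-V^*(k_0,m_0)=\sum_{k,m}G(k,m)\Big\{(\nu_m-\mu_m)\,\delta^*(k,m)+\lambda(p^*_m-p_m)\big[V^*(k,m)-V^*(k,m+1)\big]\Big\}. \tag{5}
$$
By (5) and Lemma 1(i), $w_N(\mu)$ is nonincreasing in each service rate.

For a policy $\nu$ and the pure threshold $N$, let $\tau_m$ be the mean passage time of the queue from $m$ to $m-1$. These times satisfy
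$$
\nu_m\tau_m=1+\lambda\tau_{m+1}\quad(1\le m\le N),\qquad \tau_{N+1}=0. \tag{6}
$$

**Lemma 2.** *Let $\nu$ be nondecreasing, and let customers use the pure threshold $N$.*

*(i) $V(k,m+1)\le V(k,m)$ for all $k\le m$.*

*(ii) For each $k\ge1$, the ratio $x(k,m)=\delta(k,m)/\tau_m$ is nondecreasing in $m\in\{k,\dots,N\}$.*

**Proof.** (i) For $1\le k\le m<N$, equation (4) reads
$$
\Big(1+\frac{\lambda}{\nu_m}\Big)\zeta(k,m)=\zeta(k-1,m-1)+\frac{\lambda}{\nu_{m+1}}\zeta(k,m+1).
$$
Since $\nu_{m+1}\ge\nu_m$, the double induction of Lemma 1 gives $\zeta\le1$. This is the claim for $m<N$. For $m\ge N$ it follows by induction on $k$ from
$$
V(k,m+1)-V(k,m)=\frac1{\nu_{m+1}}-\frac1{\nu_m}+V(k-1,m)-V(k-1,m-1).
$$

(ii) Downward induction in (6) shows that $\tau_m$ is decreasing. Hence $x(0,m):=1/(1+\lambda\tau_{m+1})$ is increasing on $\{0,\dots,N\}$. For all $0\le k\le m\le N$ we have $\zeta(k,m)=(1+\lambda\tau_{m+1})x(k,m)$, and in particular $x(k,N)=1$. Equation (4) becomes
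$$
(1+\lambda\tau_m+\lambda\tau_{m+1})\,x(k,m)=(1+\lambda\tau_m)\,x(k-1,m-1)+\lambda\tau_{m+1}\,x(k,m+1).
$$
So $x(k,m)$ is a convex combination of $x(k-1,m-1)$ and $x(k,m+1)$.

Suppose that $x(k-1,\cdot)$ is nondecreasing. The inequality $x(k-1,m)\le x(k,m+1)$ holds for $m=N-1$. Whenever it holds for some $m\ge k$, we have $x(k-1,m-1)\le x(k,m+1)$, and therefore
$$
x(k-1,m-1)\le x(k,m)\le x(k,m+1).
$$
The left inequality continues the downward induction on $m$, and the right one is the claim. ∎

Apply (5) with $\mu=\nu$ and with $p^*$ the pure threshold $n$. Lemma 2(i) gives, for nondecreasing $\nu$,
$$
W(n;\nu,p)\le w_n(\nu)+\frac1{\nu_{n+1}}\qquad\text{whenever }p_0=\dots=p_{n-1}=1. \tag{7}
$$

The next lemma needs no monotonicity of the policy or the strategy. It is a likelihood ratio property of the kind associated with the total positivity of birth and death processes (Karlin and McGregor, 1959).

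**Lemma 3.** *Let $(\mu,p)$ be arbitrary with $N\ge1$, and let the tagged customer start in $(N,N)$. Put $\rho(k,m)=G(k,m)/\pi_m$, with $\rho(k,m)=0$ for $m<k$. Then $\rho(k,m)$ is nondecreasing in $m\le N$ for every $k$.*

**Proof.** The claim is clear for $k=N$. For $k<N$ and $k\le m\le N$, the expected numbers of entries into and exits from $(k,m)$ agree:
$$
(\lambda p_m+\mu_m)G(k,m)=\lambda p_{m-1}G(k,m-1)+\mu_{m+1}G(k+1,m+1).
$$
Divide by $\pi_m$ and use detailed balance. For $m=N$ this gives $\rho(k,N)=\rho(k,N-1)$. For $m<N$ it gives
$$
(\lambda p_m+\mu_m)\,\rho(k,m)=\mu_m\,\rho(k,m-1)+\lambda p_m\,\rho(k+1,m+1).
$$

Suppose that $\rho(k+1,\cdot)$ is nondecreasing. The inequality $\rho(k,m-1)\le\rho(k+1,m)$ holds for $m=k$. Whenever it holds for some $m<N$, the last display gives
$$
\rho(k,m-1)\le\rho(k,m)\le\rho(k+1,m+1).
$$
Upward induction on $m$ and downward induction on $k$ complete the proof. ∎

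## 4 Optimal Service Policies

Fix any policy $\mu$ and any strategy $p$ with $N=N(p)\ge1$, and let $\pi$ be their stationary distribution. We compare this pair with a nondecreasing policy $\nu$ under the pure threshold $N$. With $\tau_m$ the passage times (6) of $\nu$, define
$$
S_m=\sum_{i=m}^N\pi_i\,\tau_i\,(\nu_i-\mu_i),\qquad 1\le m\le N. \tag{8}
$$
The distribution in (8) belongs to the old system and the passage times to the new one. These sums control both the delay and the profit.

**Proposition 1.** *If $S_m\ge0$ for all $m$, then $w_N(\nu)\le w(\mu,p)$.*

**Proof.** Apply (5) at $(N,N)$, with $p^*$ the pure threshold $N$. The terms containing $p^*_m-p_m$ are nonnegative by Lemma 2(i). Hence
$$
w(\mu,p)-w_N(\nu)\ge\sum_{m=1}^N\pi_m\tau_m(\nu_m-\mu_m)\,\Phi_m,\qquad \Phi_m=\sum_{k=1}^m\rho(k,m)\,x(k,m),
$$
where $\rho$ refers to $(\mu,p)$ and $x$ to $\nu$. By Lemmas 1(i), 2(ii) and 3, $\Phi_m$ is nonnegative and nondecreasing. Summation by parts, with $\Phi_0=0$, turns the right side into $\sum_mS_m(\Phi_m-\Phi_{m-1})\ge0$. ∎

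Let $\sigma_m=\theta-c'(\nu_m-)$. This is a supergradient of $u$ at $\nu_m$, and $\sigma_m\ge\theta-\kappa$.

**Proposition 2.** *Let $\theta\ge\kappa$. Suppose that $S_m\ge0$ for all $m$, with equality whenever $m=1$ or $\sigma_m\ne\sigma_{m-1}$. Then $\Pi_N(\nu)\ge\Pi(\mu,p)$. If $\theta>\kappa$, the inequality is strict unless all $S_m$ vanish and $p$ is the pure threshold $N$.*

**Proof.** Let $q$ be the stationary distribution of the new system. Put
$$
Q_m=\sum_{i=m}^Nq_i,\qquad \bar u_m=\frac1{Q_m}\sum_{i=m}^Nq_iu(\nu_i),\qquad \bar\nu_m=\frac1{Q_m}\sum_{i=m}^Nq_i\nu_i .
$$
Then $\bar u_0=\Pi_N(\nu)$. For $1\le m\le N$, detailed balance gives
$$
\tau_m=\frac{Q_m}{\nu_mq_m},\qquad \bar\nu_m=\frac1{\tau_m}+\lambda-\frac{\lambda q_N}{Q_m}. \tag{9}
$$

Define $D_m=\tau_m(\bar u_m-\bar u_0)$ for $1\le m\le N$, and $D_0=D_{N+1}=0$. Since $u(\nu_m)$ is nondecreasing in $m\ge0$, we have $D_m\ge0$. If $\theta>\kappa$, then $D_m>0$ for $1\le m\le N$.

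From $q_m\nu_mD_m=\sum_{i\ge m}q_i(u(\nu_i)-\bar u_0)$ we obtain Poisson's equation
$$
u(\nu_m)+\lambda D_{m+1}-\nu_mD_m=\Pi_N(\nu),\qquad 0\le m\le N.
$$
Average it with respect to $\pi$, and use the balance relation $\sum_m\pi_m(\lambda p_mD_{m+1}-\mu_mD_m)=0$. This gives
$$
\Pi_N(\nu)-\Pi(\mu,p)=\sum_{m=1}^N\pi_m\big[u(\nu_m)-u(\mu_m)-(\nu_m-\mu_m)D_m\big]+\lambda\sum_{m=0}^{N-1}\pi_m(1-p_m)D_{m+1}.
$$
The second sum is nonnegative. It is positive if $\theta>\kappa$ and $p$ is not the pure threshold.

By concavity, $u(\nu_m)-u(\mu_m)\ge\sigma_m(\nu_m-\mu_m)$. Put $\Lambda_m=\sigma_m/\tau_m-\bar u_m+\bar u_0$. Since $S_1=0$, the first sum is at least
$$
\sum_{m=1}^N\pi_m\tau_m(\nu_m-\mu_m)\Lambda_m=\sum_{m=2}^NS_m(\Lambda_m-\Lambda_{m-1}).
$$
Only indices with $\sigma_m=\sigma_{m-1}=:\sigma$ contribute. For such an index $\sigma$ is a supergradient at $\nu_{m-1}$, so
$$
\bar u_m-\bar u_{m-1}=\frac{q_{m-1}}{Q_{m-1}}\big(\bar u_m-u(\nu_{m-1})\big)\le\sigma\,\frac{q_{m-1}}{Q_{m-1}}(\bar\nu_m-\nu_{m-1})=\sigma(\bar\nu_m-\bar\nu_{m-1}).
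$$
Together with (9), this yields
$$
\Lambda_m-\Lambda_{m-1}\ge\sigma\lambda q_N\Big(\frac1{Q_m}-\frac1{Q_{m-1}}\Big)\ge0.
$$
The last inequality is strict when $\theta>\kappa$. ∎

It remains to find a policy $\nu$ that meets these conditions. The weights in (8) depend on $\nu$, so we need a fixed point.

**Theorem 1.** *Let $\mu$ be any policy and $p$ any strategy with $1\le N=N(p)<\infty$. There is a nondecreasing policy $\nu$ such that*
$$
w_N(\nu)\le w(\mu,p)\qquad\text{and}\qquad\Pi_N(\nu)\ge\Pi(\mu,p),
$$
*the latter simultaneously for all cost functions and fees with $\theta\ge\kappa$. If $\theta>\kappa$, the profit inequality is strict unless $\mu_1\le\dots\le\mu_N$ and $p$ is the pure threshold $N$.*

**Proof.** Let $\mathcal M$ be the compact convex set of nondecreasing vectors in $[\mu_l,\mu_h]^N$. For $\nu\in\mathcal M$, let $\Psi(\nu)$ be the minimizer of
$$
\sum_{m=1}^N\pi_m\,\tau_m(\nu)\,(v_m-\mu_m)^2
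$$
over all nondecreasing $v\in\mathbb R^N$. The weights are positive and continuous in $\nu$, so the minimizer is unique and $\Psi$ is continuous. Truncating $v$ to $[\mu_l,\mu_h]$ does not increase the sum, so $\Psi(\nu)\in\mathcal M$. By Brouwer's theorem, $\Psi$ has a fixed point $\nu$. Extend it by $\nu_m=\mu_h$ for $m>N$.

Adding a small $\varepsilon>0$ to the coordinates $m,\dots,N$ of $\nu$ preserves monotonicity. Minimality therefore gives $S_m\ge0$. If $m=1$ or $\nu_{m-1}<\nu_m$, a small $\varepsilon<0$ is also allowed, and so $S_m=0$. Propositions 1 and 2 now apply. Finally, if all $S_m$ vanish, then $\mu_m=\nu_m$ for $m\le N$. ∎

**Theorem 2.** *Let $\theta\ge\kappa$. An optimal design exists, and its profit equals*
$$
\max\big\{\Pi_N(\nu):\ 1\le N\le\tilde R\mu_h,\ \ \mu_l\le\nu_1\le\dots\le\nu_N\le\mu_h,\ \ w_N(\nu)\le\tilde R\big\}. \tag{10}
$$
*This value is attained by a nondecreasing policy with a pure threshold equilibrium.*

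*If $\theta>\kappa$, every optimal design has a pure threshold $N$ and satisfies $\mu_1\le\dots\le\mu_N$. Moreover, every maximizer of (10), extended by $\mu_h$, is then an optimal design.*

**Proof.** The feasible set in (10) is compact and contains $N=1$, $\nu_1=\mu_h$. So the maximum exists. It is nonnegative, and positive if $\theta>\kappa$. A design with $N=0$ earns nothing. Any other design has $w(\mu,p)\le\tilde R$, so by Theorem 1 its profit is at most (10).

Conversely, take a maximizer $(N,\nu)$ and extend $\nu$ by $\mu_h$. Let $N'\ge N$ be the largest integer with $w_{N'}(\nu)\le\tilde R$. Under the pure threshold $N'$, Lemma 1(i) gives $W(n)\le\tilde R$ for $n<N'$. Inequality (7), applied with $n=N'$ to the pure threshold $N'+1$, gives
$$
W(N')=w_{N'}(\nu)+1/\nu_{N'+1}\ge w_{N'+1}(\nu)>\tilde R .
$$
Hence $N'$ is an equilibrium.

The stationary law under $N$ is the law under $N'$ conditioned on $X\le N$, and $u(\nu_m)$ is nondecreasing. Thus $\Pi_{N'}(\nu)\ge\Pi_N(\nu)$, and the value (10) is attained by a design.

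If $\theta>\kappa$, this inequality would be strict for $N'>N$, so $N'=N$. The form of every optimal design then follows from the strict part of Theorem 1. ∎

The equilibrium $N'$ is also the one that customers prefer. Indeed, let $p$ be any equilibrium of $\nu$. Proposition 1 with $\mu=\nu$ shows that $N(p)\le N'$. Then (5) and Lemma 2(i) show that the delay of each joining customer under $p$ is at least her delay under $N'$.

The fee can also be made a decision variable.

**Corollary 1.** *Suppose that the manager also chooses $\theta\in[0,R]$, and that some fee and design earn more than*
$$
\Pi^0=\max_{0\le z\le\min\{\lambda,\mu_h\}}\{\kappa z-c(z)\}.
$$
*Then a joint optimum exists. Every joint optimum has $\theta>\kappa$, a pure threshold equilibrium, and nondecreasing rates on its recurrent states.*

**Proof.** By Jensen's inequality in (2), a design with $\theta\le\kappa$ earns at most $\Pi^0$. Adding $\theta\in[\kappa,R]$ as a variable in (10) keeps the feasible set compact. Now apply Theorem 2. ∎

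The hypothesis of the corollary holds for all sufficiently large $R$, as the choice $N=1$, $\mu_1=\mu_h$, $\theta=R-C/\mu_h$ shows.

## 5 Threshold Service Rate Policies

Suppose that the server has finitely many speeds $\mu_l=z_0<\dots<z_J=\mu_h$ and obtains other rates by time sharing. Then $c$ is affine on each interval $[z_{j-1},z_j]$.

**Theorem 3.** *Let $\theta>\kappa$, and let $c$ be affine on each $[z_{j-1},z_j]$. In every optimal design, $\mu_1\le\dots\le\mu_N$, and each open interval $(z_{j-1},z_j)$ contains the rate of at most one of the states $1,\dots,N$.*

**Proof.** By Theorem 2, the rates are nondecreasing and the strategy is a pure threshold. Suppose that the states with rates in $(z_{j-1},z_j)$ are $i,\dots,i'$, with $i<i'$.

Let $\nu$ agree with $\mu$ except that $\nu_{i'}=\mu_{i'}+\varepsilon<z_j$ and $\nu_i\in[z_{j-1},\mu_i]$. The sum $S_i$ is continuous in $\nu_i$. It is positive at $\nu_i=\mu_i$ and, for small $\varepsilon>0$, negative at $\nu_i=z_{j-1}$. Choose $\nu_i$ so that $S_i=0$.

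Then $\nu_1\le\dots\le\nu_N$ and $\sigma_i=\dots=\sigma_{i'}$. Moreover $S_m>0$ for $i<m\le i'$, and all other $S_m$ vanish. By Propositions 1 and 2, $(N,\nu)$ is feasible in (10) and strictly more profitable. This is a contradiction. ∎

From now on we consider two speeds, with $c(z)=\kappa(z-\mu_l)^+$ and $\kappa>0$. For real $t\ge0$ define the *threshold policy*
$$
\mu^t_m=\mu_l+(\mu_h-\mu_l)\min\{1,(m-t)^+\}.
$$
For an integer $t=T$ this is the policy $(T,\mu_l,\mu_h)$ of Burnetas and Dimitrakopoulos (2017). For other $t$, exactly one state has an intermediate rate.

For every policy and strategy, (2) becomes
$$
\Pi=a+b-\mathcal L,\qquad \mathcal L=a\pi_0+b\beta,\qquad a=\kappa\mu_l,\quad b=(\theta-\kappa)\lambda. \tag{11}
$$
We call $\mathcal L$ the *loss*. For $1\le N\le\tilde R\mu_h$, put
$$
A_m=\sum_{i=0}^{m-1}\Big(\frac{\lambda}{\mu_l}\Big)^i,\qquad B_{m,N}=\sum_{i=0}^{N-m}\Big(\frac{\mu_h}{\lambda}\Big)^i,
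$$
$$
T_N=\#\{m\in\{1,\dots,N\}:\ bA_m<aB_{m,N}\},\qquad t_N=\max\{t\in[0,N]:\ w_N(\mu^t)\le\tilde R\}.
$$

**Theorem 4.** *Let $c(z)=\kappa(z-\mu_l)^+$ and $\theta>\kappa>0$. Put $t^*_N=\min\{T_N,t_N\}$, and let $N$ maximize $\Pi_N(\mu^{t^*_N})$ over $1\le N\le\tilde R\mu_h$. Then the policy $\mu^{t^*_N}$ with the pure threshold $N$ is an optimal design.*

**Proof.** By Theorems 2 and 3, we may restrict (10) to the policies $\mu^t$ with $0\le t\le N$. The delay $w_N(\mu^t)$ is continuous and nondecreasing in $t$, and $w_N(\mu^0)=N/\mu_h\le\tilde R$. So the feasible values of $t$ form the interval $[0,t_N]$.

As $t$ increases through $[m-1,m]$, only $\mu_m$ changes. The conditional laws of $X$ given $X<m$ and given $X\ge m$ stay fixed, while $P(X\ge m)$ increases. We have
$$
\mathcal L=\frac{a}{A_m}\,P(X<m)+\frac{b}{B_{m,N}}\,P(X\ge m).
$$
The loss therefore decreases on this interval if $bA_m<aB_{m,N}$, and is nondecreasing otherwise. Since $A_m$ increases and $B_{m,N}$ decreases in $m$, the loss decreases on $[0,T_N]$ and is nondecreasing on $[T_N,N]$. Its minimum on $[0,t_N]$ is attained at $t^*_N$. ∎

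The manager thus uses the threshold $T_N$, which would be best for a buffer of size $N$, unless the marginal customer would then balk. In that case the threshold is lowered until she is exactly indifferent. Each value of $w_N$ is obtained from (3) in $O(N^2)$ arithmetic operations.

## 6 Equilibrium Selection for Large Rewards

An optimal policy may have other, less profitable equilibria. We now measure the cost of guarding against them. Throughout this section
$$
c(z)=\kappa(z-\mu_l)^+,\qquad \theta>\kappa>0,\qquad \mu_l<\lambda<\mu_h,
$$
and $r=\tilde R\to\infty$ with $\lambda,\mu_l,\mu_h,\theta,\kappa$ fixed. The losses under the best and the worst equilibrium are
$$
\mathcal L^+(r)=\inf_\mu\inf_{p\in\Omega(\mu)}\mathcal L,\qquad \mathcal L^-(r)=\inf_\mu\sup_{p\in\Omega(\mu)}\mathcal L .
$$
Let $\mathcal L^-_{TH}(r)$ be the second quantity with $\mu$ restricted to threshold policies.

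We first bound the marginal delay.

**Lemma 4.** *Let $\ell\ge0$ and $n$ be integers, and suppose that $\mu_m\ge z>0$ for $\ell<m\le n$. Put $\hat z=\min\{\lambda,z\}$ and $d=\hat zn/z-\ell$. If $d>1$, then*
$$
w_n(\mu)\le\frac nz\cdot\frac{d}{d-1}.
$$

**Proof.** Let $\Delta=d/\hat z$ and $\psi(v)=\int_{-\infty}^v\min\{1,(1+t/\Delta)^+\}\,dt$. On the tagged customer's states under the pure threshold $n$, define
$$
v=\frac{\ell-m+k}{\hat z}-\frac kz,\qquad f(k,m)=\frac kz+\psi(v)\ge0 .
$$
If $m\le\ell$, then $v\ge0$ and $\psi'(v)=1$. If $m=n$, then $v\le-\Delta$ and $\psi'(v)=0$. In particular $f(n,n)=n/z$.

Neither an arrival nor a departure increases $f$. Since $\psi'$ is Lipschitz with constant $1/\Delta$, a departure changes $f$ by at most $-(1-\psi'(v))/z+1/(2\Delta z^2)$. An arrival changes it by at most $-\psi'(v)/\hat z+1/(2\Delta\hat z^2)$.

Departures occur at rate at least $z$ wherever $\psi'<1$. Arrivals are admitted at rate $\lambda\ge\hat z$ wherever $\psi'>0$. The drift of $f$ is therefore at most
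$$
-1+\frac1{2\Delta z}+\frac1{2\Delta\hat z}\le-1+\frac1d .
$$
Dynkin's formula gives $(1-1/d)\,w_n(\mu)\le n/z$. ∎

Define
$$
\alpha=\log\frac{\lambda}{\mu_l},\qquad \gamma=\log\frac{\mu_h}{\lambda},\qquad \Gamma(y)=\int_0^y\log\frac{\lambda}{\max\{\mu_l,z\}}\,dz,
$$
$$
I^+=\max_{0\le y\le\lambda}\min\{\alpha y,\ \gamma(\mu_h-y)\},\qquad I^-=\max_{0\le y\le\lambda}\min\{\Gamma(y),\ \gamma(\mu_h-y)\}.
$$

**Theorem 5.** *Under the assumptions of this section, as $r\to\infty$,*
$$
-\frac{\log\mathcal L^+(r)}{r}\to I^+,\qquad -\frac{\log\mathcal L^-(r)}{r}\to I^-,\qquad -\frac{\log\mathcal L^-_{TH}(r)}{r}\to\min\{I^+,\alpha\mu_l\}.
$$
*If $\alpha\mu_l\ge\gamma(\mu_h-\mu_l)$, the three limits coincide. Otherwise $\alpha\mu_l<I^-<I^+$.*

**Proof.** *Upper bounds on the loss.* Fix $y\in[0,\lambda]$ and set
$$
r_1=r-2r^{2/3},\qquad r_2=r-r^{2/3},\qquad T=\lfloor yr_1\rfloor,\qquad N=\lfloor\mu_hr_2\rfloor .
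$$
Apply Lemma 4 to $\mu^T$ with $n=N$, $z=N/r_2$ and $\ell=T$. For large $r$ we have $d\ge\lambda r^{2/3}$, so $w_N(\mu^T)\le r_2+O(r^{1/3})<r$. The pair $(N,\mu^T)$ is therefore feasible in (10). Its loss is at most $ae^{-\alpha T}+be^{-\gamma(N-T)}$. Optimizing over $y$ gives the upper bound on $\mathcal L^+$.

For the worst equilibrium we use the nondecreasing *ramp policy*
$$
\nu_m=\max\{\mu_l,\ m/r_1\}\quad(m\le T),\qquad \nu_m=\mu_h\quad(m>T).
$$
If $n\le\mu_lr_2$, then $w_n(\nu)\le n/\mu_l\le r_2$. If $\mu_lr_2<n\le N$, take $z=n/r_2$ and $\ell=\lfloor\min\{\lambda,z\}\,r_1\rfloor$. Every $m>\ell$ satisfies $m>T$ or $m>zr_1$, so $\nu_m\ge z$. Lemma 4 applies with $d\ge\mu_lr^{2/3}$.

For large $r$ we conclude that $w_n(\nu)+1/\mu_l<r$ for all $n\le N$. By (7) and induction on $n$, every equilibrium of $\nu$ has $p_0=\dots=p_N=1$. Hence every equilibrium satisfies
$$
\pi_0\le\prod_{m=1}^T\frac{\nu_m}{\lambda}=e^{-r\Gamma(y)+o(r)},\qquad \beta\le P(X>N)\le\sum_{m>N}e^{-\gamma(m-T)}.
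$$
This gives the upper bound on $\mathcal L^-$. For $y\le\mu_l$ the ramp policy equals $\mu^T$. Optimizing over these $y$ gives the upper bound on $\mathcal L^-_{TH}$.

*Lower bound on $\mathcal L^+$.* Take any design. Little's law gives $EX=\lambda\sum_m\pi_mp_mW(m)\le\lambda r$. By Markov's inequality, some $n<\lambda r+1$ has $\pi_n\ge(\lambda r+2)^{-2}$. Put $y=\min\{n/r,\lambda\}$.

Detailed balance gives $\pi_0\ge\pi_ne^{-\alpha n}$. It also gives $\pi_m\le\pi_m(1-p_m)+(\mu_h/\lambda)\pi_{m+1}$. Iterating this from $m=n$ to $m=N$ yields
$$
\beta\ge\pi_n(\lambda/\mu_h)^{N-n}. \tag{12}
$$
Since $N\le\mu_hr$, the loss is at least $\exp\big(-r\min\{\alpha y,\gamma(\mu_h-y)\}-o(r)\big)$, uniformly over designs.

*Lower bound on $\mathcal L^-$.* Given any policy, take the equilibrium of Lemma 1(ii), and let $F_j=\pi_0+\dots+\pi_j$. For $j<N$, the stationary law under the pure threshold $j$ is $\pi$ conditioned on $X\le j$, and all delays of joining customers in that system are below $r$. Little's law for these systems, and for the equilibrium itself, gives $\sum_{m\le j}m\pi_m\le\lambda rF_{j-1}$. Equivalently,
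$$
jF_j\le\lambda rF_{j-1}+\sum_{m<j}F_m,\qquad 1\le j\le N. \tag{13}
$$

Let $j_0=\lfloor\mu_lr\rfloor$ and $K=\lambda/(\lambda-\mu_l)$. Define
$$
\hat\pi_m=\pi_0\,K^{\mathbf 1\{m>j_0\}}\prod_{i=1}^m\frac{\lambda}{\max\{\mu_l,\ i/r\}},
$$
with partial sums $\hat F_j$. For $j\le j_0$, detailed balance gives $F_j\le\hat F_j$. For $j>j_0$, the bound $\hat F_{j_0}\le K\hat\pi_{j_0}$ gives
$$
\sum_{m\le j}m\hat\pi_m\ge\lambda r\big(K\hat\pi_{j_0}+\hat\pi_{j_0+1}+\dots+\hat\pi_{j-1}\big)\ge\lambda r\hat F_{j-1}.
$$
So $\hat F$ satisfies the reverse of (13) for $j>j_0$. By induction, $F_j\le\hat F_j$ for all $j\le N$.

With $n$ and $y$ as above, it follows that $\pi_n\le\hat F_n\le\pi_0e^{r\Gamma(y)+o(r)}$. Together with (12), this proves the lower bound on $\mathcal L^-$.

*Lower bound on $\mathcal L^-_{TH}$.* If $t\ge\mu_lr+1$, Naor's threshold $\lfloor\mu_lr\rfloor$ is an equilibrium of $\mu^t$. Its throughput is at most $\mu_l$, so its loss is bounded away from zero. If $t<\mu_lr+1$, every equilibrium has $\pi_m\le\pi_0e^{\alpha(\mu_lr+2)}$ for all $m$, and hence $\pi_0\ge e^{-\alpha\mu_lr-o(r)}$. Combine this with $\mathcal L^-_{TH}\ge\mathcal L^+$.

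*Comparison of the limits.* The function $\Gamma$ is strictly increasing on $[0,\lambda]$. It equals $\alpha y$ for $y\le\mu_l$ and is smaller for $y>\mu_l$. If $\alpha\mu_l\ge\gamma(\mu_h-\mu_l)$, both maxima are attained at the same $y\le\mu_l$, and the limits coincide.

Otherwise, taking $y$ slightly above $\mu_l$ shows that $I^->\alpha\mu_l$. A maximizer $y$ for $I^-$ must then exceed $\mu_l$, so $\alpha y>I^-$. A slightly smaller $y$ shows that $I^+>I^-$. ∎

For illustration, take the rates $\lambda=3$, $\mu_l=2$, $\mu_h=5$ from the numerical study of Burnetas and Dimitrakopoulos (2017). The three limits in Theorem 5 are approximately $1.13$, exactly $1$, and approximately $0.81$. The ramp thus recovers part, but not all, of what bad equilibria cost a threshold policy.

## 7 Fees Below Marginal Cost

When $\theta<\kappa$, additional customers served at high speed are unprofitable. A manager with exogenous arrivals would have no use for that speed. Ours may need it to keep customers joining, and monotonicity can then fail.

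**Theorem 6.** *For every $\eta>0$ there is a two-speed instance with $(1-\eta)\kappa<\theta<\kappa$ that has the following property. Some non-monotone policy, at a pure threshold equilibrium, earns strictly more than every nondecreasing policy at any of its pure or mixed threshold equilibria.*

**Proof.** Let $s>0$ be small, and put $T=\lceil s^{-5/2}\rceil$. Let $0<\varepsilon\le s^{20}$ be sufficiently small, depending on $s$ and $\eta$. The constants in $O(\cdot)$ below are absolute. Take
$$
\lambda=\kappa=1,\qquad \mu_l=\varepsilon,\qquad \mu_h=1/s,\qquad \theta=1-\varepsilon^{T+1/2}.
$$
By (11), maximizing profit is the same as maximizing
$$
Z=\beta-\varepsilon^{1/2-T}\pi_0 .
$$

*The non-monotone design.* Let $\mu_m=\varepsilon$ for $m\le T$, let $\mu_{T+3}=s^{-1/2}$, and let $\mu_m=1/s$ otherwise. Choose $R$ so that $\tilde R=w_{T+5}(\mu)$. By Lemma 1(i), the pure threshold $T+5$ is an equilibrium. It has $\pi_0\le\varepsilon^T$ and $\beta\ge s^{9/2}/2$, so $Z\ge s^{9/2}/3$.

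We claim that
$$
\tilde R\le T+2s+O(s^2). \tag{14}
$$
By continuity, it suffices to prove this for $\varepsilon=0$. In that case the queue length minus $T$ is a birth and death process $Y$ on $\{0,\dots,5\}$, with stationary law
$$
q\ \propto\ (1,\ s,\ s^2,\ s^{5/2},\ s^{7/2},\ s^{9/2}).
$$
The marginal customer starts with $Y=5$ and leaves at the time $H$ of the $(T+5)$th departure, so $EH=\tilde R$. The number admitted during her stay is $T+Y_H$. Hence
$$
\tilde R=T+EY_H+E\int_0^H\mathbf 1\{Y_t=5\}\,dt .
$$

The generator of $Y$ maps $g(y)=q_5\sum_{i<y}(q_0+\dots+q_i)/q_i$ to $q_5-\mathbf 1\{y=5\}$. By Dynkin's formula, the last expectation is at most $q_5\tilde R+g(5)$, and $g(5)\le s+O(s^2)$.

At departure epochs, $Y$ is a Markov chain whose stationary law is $q$ conditioned on $\{0,\dots,4\}$. That law has mean $s+O(s^2)$. From any state, the chain is at 0 after five steps with probability at least $1/2$. Thus $EY_H=s+O(s^2)+O(2^{-T/5})$. Since $Tq_5=O(s^2)$, the claim (14) follows.

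*Nondecreasing policies.* Suppose that a nondecreasing policy, again denoted $\mu$, has a threshold equilibrium $p$ with $Z\ge s^{9/2}/3$. Then
$$
\beta\ge s^{9/2}/3,\qquad \pi_0\le\varepsilon^{T-1/2}.
$$
The second bound gives $\pi_m\le\varepsilon^{1/2}$ for $m<T$. Therefore $N\ge T$ and $EX\ge T+P(X>T)-O(s^5)$.

Put $\xi=1-p_{N-1}$. By (1), (3) and Lemma 1(i), the delay $W(m)$ is at most $\tilde R$ for $m\le N-1$, at most $\tilde R-s$ for $m\le N-2$, and at most $\tilde R-s-\xi s/2$ for $m\le N-3$. Little's law and (14) now give
$$
T\beta+P(X>T)+s\,P(X\le N-2)+\tfrac12\xi s\,P(X\le N-3)\le2s+O(s^2). \tag{15}
$$

In particular, $\pi_T=1-O(s)$ and $\beta=O(s^{7/2})$. Inequality (12) holds for every policy and strategy when $\mu_h\ge\lambda$, and here it reads $\beta\ge\pi_Ts^{N-T}$. Hence $N\ge T+4$.

The last two probabilities in (15) are then at least $\pi_T$, and $P(X>T)\ge\pi_T/\mu_{T+1}$. It follows that
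$$
T\beta+\Big(\frac1{\mu_{T+1}}-s\Big)+\tfrac12\xi s=O(s^2).
$$
All three terms are nonnegative. The first gives $\beta=O(s^{9/2})$, so $N\ge T+5$ by (12). The second gives $\mu_{T+1}\ge1/(2s)$, and the third gives $\xi=O(s)$.

Since the policy is nondecreasing, $\pi_{T+i}\le(2s)^i$ for all $i\ge0$. Therefore
$$
\beta=\xi\pi_{N-1}+\pi_N=O(s^5).
$$
For small $s$ this contradicts $\beta\ge s^{9/2}/3$. ∎

In this example the manager wants to lose customers while adding as little as possible to the marginal delay. A state in the middle of the fast range is visited rarely in steady state, and only briefly by the marginal customer. Slowing it down raises the balking probability at almost no cost in delay.

## 8 Conclusion and Extensions

We have studied the choice of queue-length-dependent service rates for identical, fully informed customers. When the fee covers the marginal cost of the top speed and the manager's preferred equilibrium is played, nothing is lost by restricting attention to nondecreasing policies and pure threshold strategies. When the fee strictly exceeds that cost, threshold policies with at most one intermediate rate are optimal for two speeds. Both assumptions matter. Monotonicity can fail for lower fees, and threshold policies can be exponentially suboptimal under the worst equilibrium.

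Several questions remain open. We have not determined the optimal policy for $\theta<\kappa$, nor whether Corollary 1 holds without its profitability hypothesis. Under the worst equilibrium we have found the optimal decay rate of the loss, but not the exact optimal policy for a finite reward. Finally, our comparison relies on the fact that only the marginal customer's delay constrains the manager. Heterogeneous customers, or policies that depend on the history of the queue, would require a different argument.
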